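# A randomized $(1-\frac{1}{2q+5})$-approximation algorithm for max vertex cover in clique-coverable graphs, for large fixed $q$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *maximum vertex cover* problem one selects $p$ nodes of an edge-weighted graph so as to cover as much weight as possible. Galluccio and Nobili obtained the approximation ratio $1-1/(2q)$ when the weights are a nonnegative combination of cliques of size at least $q$. We give randomized algorithms, polynomial for fixed $q$, with expected ratio $1-\frac1{2q}+\frac{3}{5q(q+6)}$ for every $q\ge2$, and $1-\frac1{2q+5}$ for every sufficiently large $q$. For $q\ge7$ these ratios also exceed the best one known for general graphs. Assuming the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the constant $5$ cannot be increased, and the best achievable ratio is $1-\frac1{2q}+\frac5{4q^2}+O(q^{-3})$.

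## 1. Introduction

An instance of the *maximum vertex cover* problem (*MVC*) consists of a graph $G=(V,E)$, nonnegative edge weights $w$, and a positive integer $p\le|V|$. The goal is to choose $p$ nodes so that the edges incident with them have maximum total weight. We denote this maximum by $OPT$. A randomized algorithm has ratio $\alpha$ if the expected value of its solution is at least $\alpha\,OPT$ on every instance. We call $(G,w)$ *$q$-coverable* if $w$ is a nonnegative combination of the edge incidence vectors of cliques with at least $q$ nodes.

In 1999 Ageev and Sviridenko [1] obtained the ratio $3/4$ by pipage rounding, and Feige and Langberg [5] raised it slightly by semidefinite programming. Galluccio and Nobili [7] added clique inequalities to the linear relaxation and reached $1-1/(2q)$ on $q$-coverable graphs. These instances are also concave coverage problems in the sense of Barman, Fawzi and Fermé [4], whose algorithm again applies pipage rounding to a linear program.

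For general graphs, Manurangsi [11] derived the ratio $0.92$ from an algorithm of Raghavendra and Tan [14], whose guarantee is numerically about $0.929$. Austrin and Stanković [2] proved a numerically matching hardness bound under the Unique Games Conjecture (UGC) of Khot [8]. Thus, to our knowledge, the best ratio available for $q$-coverable graphs has been about $0.929$ for $q\le7$, and $1-1/(2q)$ for $q\ge8$. A proof of the UGC has recently been announced [13]. We keep it as an explicit hypothesis and use it only for hardness.

In this paper we obtain the ratio $1-\frac1{2q}+\frac3{5q(q+6)}$ for every fixed $q\ge2$, and $1-\frac1{2q+5}$ for every fixed $q\ge q_0$, where $q_0$ is an absolute constant that we do not compute (Theorem 4.4). This improves on [7] for all $q$, and on both earlier bounds for all $q\ge7$. For $q\le6$ the value $0.929$ remains larger than our guarantee. Under the UGC we also show that, for $q\ge6$, every constant ratio above
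$$1-\frac1{2q+5+28/(q-5)}$$
is NP-hard to achieve (Theorem 5.2). Our algorithms need not be given the cliques. Unlike the algorithm of [7], they are randomized, and the exponent of their running time depends on $q$.

We round a semidefinite relaxation so as to retain a fraction of order $1/q$ of its correlations. The main work lies in choosing the rounding functions and analysing them on a whole clique. The constant $5$ comes from cliques that split into pairs of indistinguishable nodes, exactly one pair of which is in the optimal solution.

## 2. The Gaussian rounding technique

This section assembles known tools: the reduction of Manurangsi [11], the conditioning method of [3, 14], and the rounding by random projection of Feige and Langberg [6]. As usual, we ignore arbitrarily small errors in solving semidefinite programs and in computing with Gaussians. Our final guarantees leave room for them.

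A *pseudo-expectation of order $r$* is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most $2r$ in variables $X_i$, $i\in V$, taken modulo $X_i^2=X_i$, such that
$$\tilde{\mathbb E}\,1=1,\qquad \tilde{\mathbb E}P^2\ge0\quad(\deg P\le r),\qquad \tilde{\mathbb E}\Big[P\Big(\sum_iX_i-p\Big)\Big]=0\quad(\deg P<2r).$$
For fixed $r$ one can optimize over these functionals in polynomial time; this is the Lasserre relaxation. On any $r$ variables, $\tilde{\mathbb E}$ is the expectation of a true distribution of $0$–$1$ values. Conditioning on the value of one variable gives a pseudo-expectation of order $r-1$.

Given a pseudo-expectation of order $q\ge2$, put
$$x_i=\tilde{\mathbb E}X_i,\qquad z_{ij}=\tilde{\mathbb E}X_iX_j,\qquad c_{ij}=z_{ij}-x_ix_j,\qquad \sigma_i=\sqrt{x_i(1-x_i)}.$$
On the nodes with $0<x_i<1$, the numbers $\rho_{ij}=c_{ij}/(\sigma_i\sigma_j)$ form a positive semidefinite matrix with unit diagonal.

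Throughout, $g$ is a standard Gaussian variable with density $\phi$ and distribution function $\Phi$. A *rounding scheme* assigns to each $x\in[0,1]$ a function $f_x:\mathbb R\to[0,1]$ with $\mathbb Ef_x(g)=x$. To round, draw jointly Gaussian standard variables $g_i$ with correlations $\rho_{ij}$. Then, independently for each $i$, set $Y_i=1$ with probability $f_{x_i}(g_i)$, and $Y_i=0$ otherwise. If $x_i$ is integral, set $Y_i=x_i$. Define
$$m_i=\mathbb E[gf_{x_i}(g)],\qquad \nu_i=\operatorname{Var}f_{x_i}(g),\qquad b_i=m_i/\sigma_i,\qquad \kappa_i=\nu_i/\sigma_i^2\le1,$$
with $b_i=\kappa_i=0$ for integral $x_i$.

Let $a_{ir}$ be the coefficients of $f_{x_i}$ in the orthonormal Hermite basis, so that $a_{i1}=m_i$ and $\sum_{r\ge1}a_{ir}^2=\nu_i$. For $i\neq j$ we have
$$\operatorname{Cov}(Y_i,Y_j)=\sum_{r\ge1}a_{ir}a_{jr}\rho_{ij}^r,\qquad\text{hence}\qquad|\operatorname{Cov}(Y_i,Y_j)|\le\sqrt{\kappa_i\kappa_j}\,|c_{ij}|.\tag{1}$$

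For a clique $Q$ of size $q$, define the following sums over its edges:
$$\operatorname{val}(Q)=\sum_{ij\in Q}(x_i+x_j-z_{ij}),\qquad \operatorname{loss}(Q)=\sum_{ij\in Q}(\mathbb EY_iY_j-z_{ij}).$$
In expectation, the rounding covers $\operatorname{val}(Q)-\operatorname{loss}(Q)$ edges of $Q$.

**Proposition 2.1.** *Fix $q\ge2$ and $\alpha,\epsilon\in(0,1)$. Suppose that an efficiently computable scheme satisfies $\operatorname{loss}(Q)\le(1-\alpha)\operatorname{val}(Q)$ for all pseudo-expectations of order $q$ and all cliques of size $q$. Then MVC on $q$-coverable graphs has a randomized polynomial-time algorithm with ratio $\alpha-3\epsilon$.*

*Proof.* In a clique with at least $q$ nodes, all edges lie in equally many subcliques of size $q$. Hence $w$ is a nonnegative combination of cliques of size exactly $q$. This decomposition is used only in the analysis.

Let $V'$ consist of the $n'=\min\{|V|,p+\lceil p/\epsilon\rceil\}\le3p/\epsilon$ nodes of largest weighted degree. By [11, Observation 6], some $p$ nodes of $V'$ cover weight at least $(1-\epsilon)OPT$. Set $X_i=0$ outside $V'$ and let $d=\lceil\epsilon^{-8}\rceil$. Maximize $\sum_{ij\in E}w_{ij}(x_i+x_j-z_{ij})$ over pseudo-expectations of order $q+d$.

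Choose $t$ uniformly in $\{0,\dots,d-1\}$ and repeat the following step $t$ times: pick $j\in V'$ uniformly, sample $X_j$ from its current marginal, and condition on the result. The expected objective value is unchanged. Conditioning on a nonintegral $X_j$ lowers $\sigma_i^2$ in expectation by $c_{ij}^2/\sigma_j^2\ge4c_{ij}^2$. The average variance starts at most at $1/4$. Therefore, at the random time $t$, the average of $c_{ij}^2$ over $i,j\in V'$ has expectation at most $1/(16d)$.

Now round, and let $Y$ be the set of selected nodes. By hypothesis, its expected covered weight is at least $\alpha(1-\epsilon)OPT$. By (1) and the Cauchy–Schwarz inequality,
$$\mathbb E(|Y|-p)^2\le\mathbb E\sum_{i,j\in V'}|c_{ij}|\le\frac{n'^2}{4\sqrt d}\le\Big(\frac{3\epsilon p}2\Big)^2 .$$
If $|Y|<p$, add arbitrary nodes. If $|Y|>p$, keep a uniformly random $p$-subset. In the latter case let $W$ be the weight covered by $Y$. The subset covers at least $pW/|Y|$ in expectation, so $W/|Y|\le OPT/p$, and the expected weight lost is at most $(|Y|-p)OPT/p$. Overall this step costs at most $\frac32\epsilon\,OPT$ in expectation. ∎

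## 3. Rounding functions

Our first family consists of clipped linear functions, as in [6], shifted to have the required mean.

**Lemma 3.1.** *Let $\kappa>0$, $0<x<1$ and $\sigma=\sqrt{x(1-x)}$. There is a function $f(g)=\min\{1,\max\{0,a+\tau g\}\}$ with mean $x$ and variance at most $\kappa\sigma^2$ such that $\mathbb E[gf]=\gamma\sqrt\kappa\,\sigma$, where*
$$0<\gamma\le1,\qquad 1-\gamma\le\frac{\kappa}{10\sigma^2}.$$

*Proof.* For each $\tau>0$ the mean determines $a$, continuously in $\tau$. Let $t_1<t_2$ be the break points of $f$, and put $P_i=\Phi(t_i)$ and $P=P_2-P_1$. Integration by parts gives $m:=\mathbb E[gf]=\tau P$. In terms of Hermite coefficients,
$$\tau^2P=\mathbb Ef'^2=\sum_r ra_r^2\ge2\operatorname{Var}f-m^2 .$$
Thus $\operatorname{Var}f\le\tau^2P(1+P)/2$.

The square $[-|t|,|t|]^2$ contains the disc of radius $|t|$. Comparing Gaussian measures gives $(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$, that is, $\Phi(1-\Phi)\le c\phi$ with $c=\sqrt{\pi/8}$. Using $\ln(y'/y)\le(y'-y)/\sqrt{yy'}$ for $0<y<y'$, we get
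$$\frac x\tau=\int_{t_1}^{t_2}(1-\Phi)\le c\ln\frac{P_2}{P_1}\le\frac{cP}{\sqrt{P_1P_2}},\qquad\text{and likewise}\qquad\frac{1-x}\tau\le\frac{cP}{\sqrt{(1-P_1)(1-P_2)}}.$$
Adding the reciprocals gives $cP\tau/\sigma^2\ge\sqrt{P_1P_2}+\sqrt{(1-P_1)(1-P_2)}$. The square of the right side equals
$$1-P-2P_1(1-P_2)+2\sqrt{P_1(1-P_2)\,P_2(1-P_1)},$$
which is at least $1-P$ because $P_2>P_1$. Hence
$$\sigma^4(1-P)\le\frac\pi8\,m^2.\tag{2}$$

By (2), either $P\ge1/2$ or $\tau P\ge\sigma^2$. So $\tau^2P(1+P)/2$ tends to infinity with $\tau$, and it tends to $0$ as $\tau\to0$. Choose $\tau$ so that it equals $\kappa\sigma^2$. Then $\gamma^2=2P/(1+P)$, so $1-P=2(1-\gamma^2)/(2-\gamma^2)$. Now (2) and $1+\gamma\ge2\sqrt\gamma$ give
$$1-\gamma\le\frac\kappa{\sigma^2}\cdot\frac\pi{16}\cdot\frac{\gamma^2(2-\gamma^2)}{1+\gamma}\le\frac\kappa{\sigma^2}\cdot\frac\pi{32}\,\gamma^{3/2}(2-\gamma^2).$$
The last expression is largest at $\gamma^2=6/7$, and $\frac\pi{28}(6/7)^{3/4}=0.0999\ldots<\frac1{10}$. ∎

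We call these the *clipped functions with parameter $\kappa$*, and we include $f_0=0$ and $f_1=1$ among them.

**Lemma 3.2.** *If two distinct nodes $i,j$ are rounded by clipped functions with parameter $\kappa$, and $y=x_i+x_j$, then*
$$\operatorname{Cov}(Y_i,Y_j)\le\kappa c_{ij}+\frac{\kappa^2}{10}(y+3y^2).$$

*Proof.* For $c_{ij}\ge0$ this follows from (1), so let $c_{ij}<0$. The first term of the series in (1) is $\kappa\gamma_i\gamma_jc_{ij}$. The remaining terms sum to at most $\kappa\sigma_i\sigma_j\rho_{ij}^2\sqrt{(1-\gamma_i^2)(1-\gamma_j^2)}$. Since $1-\gamma_i\gamma_j\le(1-\gamma_i)+(1-\gamma_j)$ and $1-\gamma^2\le2(1-\gamma)$, Lemma 3.1 gives
$$\operatorname{Cov}(Y_i,Y_j)-\kappa c_{ij}\le\frac{\kappa^2}{10}\left[\frac{|c_{ij}|}{\sigma_i^2}+\frac{|c_{ij}|}{\sigma_j^2}+2\rho_{ij}^2\right].$$
The quotient $c_{ij}/\sigma_i^2$ is a difference of two conditional probabilities. Hence the bracket is at most $4$, which settles the case $y\ge1$.

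For $y<1$, put $e=x_i-x_j$ and use $|c_{ij}|\le x_ix_j$. The bracket is at most
$$\frac{x_j}{1-x_i}+\frac{x_i}{1-x_j}+\frac{2x_ix_j}{(1-x_i)(1-x_j)}=\frac{4(y-e^2)}{(2-y)^2-e^2}\le\frac{4y}{(2-y)^2}\le y(1+3y).$$
The last two steps use $y\le(2-y)^2$ and the convexity of $4/(2-y)^2$ on $[0,1]$. ∎

To reach the constant $5$ we use other functions when $x$ is of order $1/q$. Write $g_+=\max\{g,0\}$, and consider four nonnegative functions of mean one:
$$S_0=2\cdot\mathbf 1_{g>0},\qquad S_1=\sqrt{2\pi}\,g_+,\qquad S_2=\frac{(2+g)^2}5,\qquad S_3=\sqrt{\pi/2}\;g_+^3 .$$
The values of $\mathbb E[gS_r]$ are, in order, $\sqrt{2/\pi}$, $\sqrt{\pi/2}$, $\frac45$ and $\frac32\sqrt{\pi/2}$. Let $U=25\pi/16$. For integers $k\ge1$ define the lines
$$L_k(u)=\frac{k(k+6)}2+\ell_k(u-k),\qquad \ell_1=5,\qquad \ell_k=2k+4\quad(k\ge2).$$

**Lemma 3.3.** *(i) For all $k\ge1$ and $u\ge U$ we have $u^2+\pi u-2k>L_k(u)$.*

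*(ii) For $0\le u\le U$ there are nonnegative combinations $F_u$ of $S_0,\dots,S_3$, whose coefficients are continuous in $u$ and sum to $u$, such that $F_2=2S_1$ and the following holds. Put*
$$M=\mathbb E[gF_u],\qquad W=\operatorname{Var}F_u,\qquad \delta=W-2M\sqrt{\pi u}+\pi u,\qquad \Psi_k(u)=u^2+W-k\delta.$$
*Then $\Psi_k(u)\ge L_k(u)$ for all $k\ge1$, with equality only when $k=u=2$.*

*Proof.* Let $\Delta_k(u)=u^2+\pi u-L_k(u)$. The polynomial $\Delta_1=u^2-(5-\pi)u+\frac32$ is positive, and it exceeds $2$ for $u\ge U$. For $k\ge2$,
$$\Delta_k(u)=(u-k)(u-k-4+\pi)+\frac{k^2}2+(\pi-3)k\ \ge\ \frac{k^2}2+0.14k-0.19 .$$
The lower bound exceeds $2k$ for $k\ge4$. For $u\ge U$ the exact expression gives $\Delta_2>8$ and $\Delta_3>6.9$. This proves (i). The same formulas give
$$\Delta_k(u)>2.31(k-1)\qquad\text{if }k\ne2,\text{ or if }k=2\text{ and }u\ge\pi.\tag{3}$$

For (ii), put $D=\mathbb EF_u^2-2M^2$. Substituting $W=D+2M^2-u^2$ yields
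$$\Psi_2-L_2=2(u-2)^2-D-2(\sqrt{\pi u}-M)^2,\qquad \delta=D+\pi u-u^2-2M(\sqrt{\pi u}-M).\tag{4}$$
If $F_u$ vanishes for $g<0$, then $D=\mathbb E(F_u-2Mg_+)^2$, which is unchanged by adding a multiple of $S_1$. It follows that $D=\frac{3\pi}2\theta^2$ for $(u-\theta)S_1+\theta S_3$, and $D=2(1-\frac2\pi)\theta^2$ for $(u-\theta)S_1+\theta S_0$. Finally,
$$M=\sqrt{\pi u}\quad\text{implies}\quad\Psi_k-L_k=\Delta_k-(k-1)\delta.\tag{5}$$

*Case 1: $0\le u\le2$.* Put $e=2-u$, $\theta=\min\{u,\frac35e\}$ and $F_u=(u-\theta)S_1+\theta S_3$. Then $M=\sqrt{\pi/2}\,(u+\theta/2)$ and $D\le0.54\pi e^2$. We claim that
$$0\le\sqrt{2u}-u-\theta/2\le e/5.$$
For $u\le\frac34$ this reads $1.5u\le\sqrt{2u}\le0.4+1.3u$. The first inequality holds since $u\le\frac89$, and the second follows from the arithmetic–geometric mean inequality. For $u\ge\frac34$, write $\sqrt{2u}-u=e\sqrt u/(\sqrt u+\sqrt2)$; the factor multiplying $e$ lies in $[0.3,0.5]$, and $\theta/2=0.3e$. This proves the claim.

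By (4) we now have $\Psi_2-L_2\ge(2-0.58\pi)e^2$, which is positive for $u<2$.

Also by (4), $\delta\le1.7e^2+\pi u-u^2$. This convex function is less than $4.5+2e$ at $u=0$ and $u=2$, and hence on the whole interval. So for $k\ge3$,
$$\Psi_k-L_k\ge L_2-L_k-(k-2)\delta=(k-2)\Big(\frac{3k}2+2e-\delta\Big)>0 .$$

For $k=1$ we have $\Psi_1=u^2-\pi u+\pi\sqrt{2u}\,(u+\theta/2)$. The function $\sqrt{2u}\,(u+\theta/2)$ is convex on each of $[0,\frac34]$ and $[\frac34,2]$. Its tangents at $\frac12$ and $1$ are $\frac94u-\frac38$ and $\sqrt2(1.35u-0.05)$. On the two intervals, $\Psi_1-L_1$ is therefore at least
$$u^2-1.08u+0.32\qquad\text{and}\qquad u^2-2.15u+1.27,$$
respectively. Both polynomials have negative discriminant.

*Case 2: $2\le u\le\pi$.* Put $\theta=(u-\sqrt{2u})/(1-2/\pi)\in[0,u]$ and $F_u=(u-\theta)S_1+\theta S_0$. Then $M=\sqrt{\pi u}$. Since $\sqrt u/(\sqrt u+\sqrt2)\le0.56$,
$$D=\frac{2(u-\sqrt{2u})^2}{1-2/\pi}\le\frac74(u-2)^2 .$$
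By (4), $\Psi_2-L_2\ge\frac14(u-2)^2$. Moreover $\delta\le\frac74(u-2)^2+\pi u-u^2$. This bound is convex and less than $2.29$ at both endpoints, so $\delta<2.29$. Now (3) and (5) settle all $k\ne2$.

*Case 3: $\pi\le u\le U$.* Put $\theta=5\sqrt{\pi/u}-4\in[0,1]$ and $F_u=u\big(\theta F_\pi/\pi+(1-\theta)S_2\big)$. Again $M=\sqrt{\pi u}$, so $\sqrt\delta$ is the $L^2$ norm of the part of $F_u$ of Hermite degree at least two. For $F_\pi/\pi$ this norm is less than $\sqrt{2.29}/\pi<0.483$, and for $S_2$ it equals $\sqrt2/5<0.283$. By the triangle inequality,
$$\sqrt\delta\le u(0.283+0.2\theta)=\sqrt{\pi u}-0.517u\le\frac\pi{2.068}.$$
Thus $\delta<2.31$, and (3) and (5) complete the proof. ∎

## 4. Clique-coverable graphs

Fix a pseudo-expectation of order $q$ and a clique $Q$ of size $q$. In this section all sums range over nodes of $Q$, and we treat the $X_i$, $i\in Q$, as true random variables. Put
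$$K=\sum_iX_i,\qquad s=\mathbb EK,\qquad v=\operatorname{Var}K,\qquad \|x\|^2=\sum_ix_i^2,\qquad \Gamma=\sum_{i\ne j}\operatorname{Cov}(Y_i,Y_j),$$
where the last sum is over ordered pairs. Then $\|x\|^2\ge s^2/q$ and $\sum_{i\ne j}c_{ij}=v-s+\|x\|^2\le v$. Moreover,
$$2\operatorname{val}(Q)=s(2q-1-s)-v,\qquad 2\operatorname{loss}(Q)=\Gamma+s-\|x\|^2-v.\tag{6}$$
The analysis in [7] corresponds to independent rounding, where $\Gamma=0$.

**Theorem 4.1.** *Let $q\ge2$ and $\eta=\frac5{4(q+6)}$. The clipped functions with parameter $2\eta$ satisfy*
$$\operatorname{loss}(Q)\le\frac{1-\eta}{2q}\operatorname{val}(Q).$$

*Proof.* Summing Lemma 3.2 over ordered pairs and using (6), we get
$$2\operatorname{loss}(Q)\le(1-2\eta)(s-\|x\|^2-v)+\frac\eta{q+6}\Big((q-1)s+3(q-2)\|x\|^2+3s^2\Big).$$
The coefficient of $\|x\|^2$ is at most $5\eta-1<0$, so we may replace $\|x\|^2$ by $s^2/q$. With $t=s^2-s$ this gives
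$$2q\operatorname{loss}(Q)\le(1-2\eta)\big((q-1)s-t-qv\big)+\eta(q-1)\Big(s+\frac{6t}{q+6}\Big).$$
Since $\operatorname{val}(Q)=(q-1)s-(t+v)/2$, it follows that $(1-\eta)\operatorname{val}(Q)-2q\operatorname{loss}(Q)\ge At+Bv$, where
$$A=\frac{1-3\eta}2-\frac{6\eta(q-1)}{q+6}=\frac{4q^2-27q+114}{8(q+6)^2}>0,\qquad B=q(1-2\eta)-\frac{1-\eta}2\ge A .$$
Finally, $At+Bv\ge A(t+v)=A\,\mathbb E[K(K-1)]\ge0$. ∎

The sharper result needs a bound that treats all pairs of the clique together.

**Lemma 4.2.** *Every rounding scheme satisfies*
$$\Gamma+\sum_i\nu_i\le\sum_i\kappa_i\,\mathbb E[X_iK]-\Big(\sum_ib_ix_i\Big)^2 .$$

*Proof.* Integral nodes contribute no terms to these sums, so we index matrices by the other nodes. Let $C=(\rho_{ij})$, and let $\Lambda$ be diagonal with entries $\mathbb E[X_iK]/\sigma_i^2$. For real numbers $y_i$, the Cauchy–Schwarz inequality gives $(\sum y_iX_i)^2\le K\sum y_i^2X_i$. Hence
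$$\sum_{i,j}y_iy_jc_{ij}\le\sum_iy_i^2\,\mathbb E[X_iK]-\Big(\sum_iy_ix_i\Big)^2.\tag{7}$$
In particular $\Lambda-C\succeq0$. Let $C^{\circ r}$ denote the entrywise power. As $C$ has unit diagonal, the Schur product theorem gives $\Lambda-C^{\circ r}=(\Lambda-C)\circ C^{\circ(r-1)}\succeq0$ for $r\ge2$. By (1),
$$\Gamma+\sum_i\nu_i=\sum_{r\ge1}\sum_{i,j}a_{ir}a_{jr}\rho_{ij}^r .$$
Bound the term $r=1$ by (7) with $y_i=b_i$, and each later term by $\sum_i\Lambda_{ii}a_{ir}^2$. Summing over $r$ proves the lemma. ∎

We now define a second scheme, for $q\ge10$. Call a node *light* if $u=qx\le U$, and *heavy* otherwise. Heavy nodes use the clipped functions with parameter $\kappa=\pi/q$. Light nodes use
$$f_x=\min\Big\{\frac{F_u}q,\frac12\Big\}+\mathbb E\Big(\frac{F_u}q-\frac12\Big)_+ .$$
This function has mean $x$. It takes values in $[0,1]$ because its second term is at most $x\le\frac12$.

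**Theorem 4.3.** *There is an absolute constant $q_0$ such that, for $q\ge q_0$, this scheme satisfies $\operatorname{loss}(Q)\le\operatorname{val}(Q)/N$, where $N=2q+5+1/q$.*

*Proof.* All implied constants below are absolute. By (6), we must prove
$$\|x\|^2-\Gamma+\Big(1-\frac1N\Big)v\ \ge\ \frac{s(s+6+1/q)}N.\tag{8}$$
Suppose that $q$ is large and (8) fails.

The functions $S_r$ have finite moments of all orders, and $(F_u-q/2)_+\le4F_u^3/q^2$. So, in the notation of Lemma 3.3, a light node satisfies
$$q^2\nu_i=W+O(q^{-2}),\qquad qm_i=M+O(q^{-2}),\qquad \nu_i\le\mathbb EF_u^2/q^2=O(x_i^2).\tag{9}$$
In particular $\kappa_i=O(1/q)$ for all nodes, light or heavy.

*Step 1: $s$ is close to a bounded positive integer.* For two heavy nodes, Lemma 3.2 gives $\operatorname{Cov}(Y_i,Y_j)-\kappa c_{ij}\le\kappa^2(x_i+x_j)$. For any other pair, (1) bounds this difference by $O(1/q)(z_{ij}+x_ix_j)$.

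Let $K_0$ be the sum of the $X_i$ over the light nodes, so that $\mathbb EK_0\le U$. Considering $K\le2s$ and $K>2s$ separately shows that $K_0K\le2sK_0+4(K-s)^2$. Hence the sum of $z_{ij}+x_ix_j$ over light $i$ and all $j$ is at most $3Us+4v$. Altogether $\Gamma\le O((s+v)/q)$.

The failure of (8) therefore implies, for an absolute constant $A$,
$$\|x\|^2+\frac v2<\frac{s^2}{2q}+\frac{As}q .$$
Since $\|x\|^2\ge s^2/q$, we obtain $0<s<2A$, $v<2As/q$ and $\|x\|^2<4A^2/q$. For large $q$, all $x_i$ are thus at most $1/100$.

Let $k$ be an integer nearest to $s$, and put $e=|s-k|\le\frac12$. Because $K$ is integer valued, $v\ge e(1-e)$. (This is the form that the clique inequalities of [7] take here.) Consequently
$$|s-k|\le2v,\qquad \mathbb E(K-k)^2=v+e^2\le2v.\tag{10}$$
If $k=0$, then $s\le2v<4As/q$, which is impossible for large $q$. So $1\le k\le2A+1$.

*Step 2: separating the nodes.* For integers $K$ we have $K(K-k)_+\le(k+1)(K-k)^2$. By (10),
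$$\sum_i\kappa_i\mathbb E[X_iK]\le k\sum_i\kappa_ix_i+O(v/q).$$
Also $(\sum b_ix_i)^2\ge2k\sqrt\kappa\sum b_ix_i-k^2\kappa$, and $k^2\kappa=k\kappa s+O(v/q)$. Lemma 4.2 now gives
$$\|x\|^2-\Gamma\ge\frac1{q^2}\sum_i\psi_i-O(v/q),\qquad \psi_i=q^2\Big(x_i^2+\nu_i-kx_i(\kappa_i-2\sqrt\kappa\,b_i+\kappa)\Big).\tag{11}$$

*Step 3: a bound for each node.* Put $\Theta=qk(k+6+1/q)/N$, and note that $\Theta\le k(k+6)/2$. We claim that, for large $q$ and $u=qx_i$,
$$\psi_i\ge\Theta+\ell_k(u-k).\tag{12}$$
It suffices to treat each of the boundedly many values of $k$ separately.

For a heavy node, $\nu_i-kx_i\kappa_i=-\kappa_ix_i(k-1+x_i)$ with $\kappa_i\le\kappa$, and $b_i\ge\sqrt\kappa\,(1-\kappa/(10\sigma_i^2))$. Using $x_i\le1/100$, we get
$$\psi_i\ge\Big(1-\frac\pi q\Big)u^2+\pi u-\frac{k\pi^2}{5(1-x_i)}\ge\Big(1-\frac\pi q\Big)u^2+\pi u-2k .$$
By Lemma 3.3(i), the function $(u^2+\pi u-2k-L_k(u))/u^2$ is positive on $[U,\infty)$. It is continuous and tends to $1$, so its infimum is positive. Hence $\psi_i\ge L_k(u)$ for large $q$, which implies (12).

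For a light node, use (9) and expand $(1-x_i)^{-1}$ and $(1-x_i)^{-1/2}$. Uniformly on $[0,U]$,
$$\psi_i=\Psi_k(u)-\frac{H_k(u)}q+O(q^{-2}),\qquad H_k(u)=ku\big(W-M\sqrt{\pi u}\big).$$
Both $\Psi_k$ and $H_k$ are continuous. If $k\ne2$, then (12) follows from Lemma 3.3(ii) by compactness. If $k=2$, then $F_2=2S_1$ gives $H_2(2)=8\pi-16<10$, whereas $\Theta=8-19/q+O(q^{-2})$. Thus (12) follows from $\Psi_2\ge L_2$ on a fixed open neighbourhood of $u=2$ where $H_2<10$. Outside that neighbourhood it again follows by compactness.

Now sum (12) over the $q$ nodes. By (10) and (11),
$$\|x\|^2-\Gamma\ge\frac{k(k+6+1/q)}N+\frac{\ell_k(s-k)}q-O(v/q)\ge\frac{s(s+6+1/q)}N-O(v/q).$$
For large $q$ this implies (8), a contradiction. ∎

These bounds give our main result.

**Theorem 4.4.** *For every fixed $q\ge2$, MVC on $q$-coverable graphs has a randomized polynomial-time algorithm with ratio*
$$1-\frac1{2q}+\frac3{5q(q+6)}.$$
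*For every fixed $q\ge q_0$, it has one with ratio*
$$1-\frac1{2q+5}.$$
*Neither algorithm needs the family of cliques as input.*

*Proof.* By Theorems 4.1 and 4.3, Proposition 2.1 applies with $\alpha=1-\frac1{2q}+\frac5{8q(q+6)}$ and with $\alpha=1-\frac1{2q+5+1/q}$, respectively. Each value is strictly larger than the stated ratio, so a sufficiently small $\epsilon=\epsilon(q)$ gives the result. ∎

## 5. Hard instances

We follow the reduction scheme of Khot, Kindler, Mossel and O'Donnell [9], which is applied to MVC in [2]. Our cliques contain both perfectly correlated and negatively correlated pairs. Khot and O'Donnell [10] used such a mixture for maximum cut.

A *unique game* consists of a biregular bipartite graph with sides $A,B$ and a permutation $\omega_{ab}$ of $[R]=\{1,\dots,R\}$ for each edge. A labeling $\lambda$ satisfies the edge $ab$ if $\lambda(a)=\omega_{ab}(\lambda(b))$. In its standard regular form (see [2, Conjecture 2.7]), the UGC says the following. For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish games where a fraction $1-\eta$ of the edges can be satisfied from games where at most a fraction $\eta$ can.

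Give $[h]^R$ the uniform measure. Expand $f:[h]^R\to[0,1]$ in a product orthonormal basis built from a one-coordinate basis containing the constant $1$. The degree of a term is the number of coordinates it involves. Let $W_r(f)$ be the sum of the squared coefficients of degree $r$. Let $\operatorname{Inf}_l^{\le d}(f)$ be the sum of the squared coefficients of degree at most $d$ that involve coordinate $l$. These influences are convex in $f$, are at most $1$, and sum to at most $d$.

We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz [12, Theorem 3.20] in the following form. Multiply the terms of degree $r$ by $\theta^r$, and replace the nonconstant basis functions of the coordinates by independent standard Gaussians $Z$. Call the result $\tilde f(Z)$. For fixed $h$, $\theta\in(0,1)$ and $\zeta>0$ there are $d$ and $\tau>0$, independent of $R$, with this property: if $\operatorname{Inf}_l^{\le d}(f)\le\tau$ for all $l$, then $\tilde f$ is within $L^2$ distance $\zeta$ of a function with values in $[0,1]$.

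**Lemma 5.1.** *For $h\ge3$ and $\epsilon>0$ there are $d$ and $\tau>0$, independent of $R$, such that every $f:[h]^R\to[0,1]$ with all $\operatorname{Inf}_l^{\le d}(f)\le\tau$ satisfies*
$$2\sum_{r\text{ odd}}(h-1)^{1-r}W_r(f)\le\mathbb Ef^2+\epsilon .$$

*Proof.* Take $\theta^2\ge1/2$. The negative part of $\tilde f$ has norm at most $\zeta$, and $\tilde f$ has norm at most $1$. Therefore
$$\sum_r(-1)^r\theta^{2r}W_r(f)=\mathbb E[\tilde f(Z)\tilde f(-Z)]\ge-2\zeta .$$
It follows that $2\sum_{r\text{ odd}}\theta^{2r}W_r(f)\le\mathbb Ef^2+2\zeta$. Since $(h-1)^{1-r}\le\theta^{2r-2}$, the left side in the lemma is at most $\theta^{-2}(\mathbb Ef^2+2\zeta)$. Choose $\theta$ close to $1$ and $\zeta$ small. ∎

**Theorem 5.2.** *Assume the UGC. Fix $q\ge6$ and let $h=\lfloor q/2\rfloor$. Even when the cliques are given, it is NP-hard to approximate MVC on $q$-coverable graphs within any constant ratio larger than*
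$$1-\frac{h-2}{h(2q-3)}.$$
*This number is at most $1-1/\big(2q+5+\frac{28}{q-5}\big)$.*

*Proof.* Fix a small $\epsilon>0$, take $d,\tau$ from Lemma 5.1, and let $J\ge q^2/\epsilon$ be an integer. Start from a unique game with $\eta<\min\{\epsilon/q,\ \epsilon\tau^2/(4d)\}$. The nodes of our graph are the triples in $B\times[h]^R\times[J]$, and $p=|B|h^{R-1}J$. If $q$ is odd, we add $Jp$ extra nodes. Draw a random set of $q$ nodes as follows.

1. Choose $a\in A$ uniformly, and choose neighbours $b_1,\dots,b_{2h}$ of $a$ uniformly and independently.
2. Choose $y^1,\dots,y^h\in[h]^R$ so that, independently for each $l$, the sequence $(y^1_l,\dots,y^h_l)$ is a uniform permutation of $[h]$.
3. Choose distinct $t_1,\dots,t_{2h}\in[J]$ uniformly, and take the nodes $(b_i,\ y^{\lceil i/2\rceil}\circ\omega_{ab_i},\ t_i)$. If $q$ is odd, also take a uniform extra node.

Turn each possible set into a clique whose coefficient is its probability. This produces a $q$-coverable graph in polynomial time. The weight covered by a set of nodes is the expected number of edges it covers in the random clique.

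Suppose that a labeling $\lambda$ satisfies a fraction $1-\eta$ of the game. Select the $p$ nodes $(b,y,t)$ with $y_{\lambda(b)}=1$. With probability at least $1-q\eta$, all edges $ab_i$ are satisfied, and then exactly two nodes of the clique are selected. Hence $OPT\ge(1-\epsilon)(2q-3)$.

Suppose now that no labeling satisfies more than a fraction $\eta$, and let $T$ be any set of $p$ nodes. Define
$$f_b(y)=\Pr_t[(b,y,t)\in T],\qquad f_a(y)=\mathbb E_{b\sim a}f_b(y\circ\omega_{ab}),\qquad \mu_a=\mathbb Ef_a .$$
By biregularity, $\mu=\mathbb E_a\mu_a\le1/h$.

Call $a$ *bad* if $\operatorname{Inf}_l^{\le d}(f_a)>\tau$ for some $l$, and label it by such an $l$. By convexity, at least a fraction $\tau/2$ of its neighbours $b$ satisfy $\operatorname{Inf}^{\le d}_{\omega_{ab}^{-1}(l)}(f_b)\ge\tau/2$. Each $b$ has at most $2d/\tau$ coordinates with influence this large; label it by a random one, if there is any. An edge at a bad node is then satisfied with probability at least $\tau^2/(4d)$ on average. By the choice of $\eta$, at most a fraction $\epsilon$ of $A$ is bad.

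Let $K$ be the number of nodes of $T$ in the random clique, not counting an extra node. Then $\mathbb EK=2h\mu$. An extra node lies in $T$ with probability at most $1/J$, so $T$ covers weight at most $(q-1)\mathbb EK-\mathbb E\binom K2+\epsilon$.

Among the pairs of the $2h$ nodes, $h$ use the same point $y^j$ and $2h(h-1)$ use different points. For different points,
$$\mathbb E[f(y^1)f(y^2)]=\sum_r\Big(-\frac1{h-1}\Big)^rW_r(f).$$
Each pair $(t_i,t_j)$ is within total variation distance $1/J$ of an independent pair. Dropping the terms of even degree $r\ge2$, which are nonnegative, we obtain
$$\mathbb E\binom K2\ge\mathbb E_a\Big[2h(h-1)\mu_a^2+h\Big(\mathbb Ef_a^2-2\sum_{r\text{ odd}}(h-1)^{1-r}W_r(f_a)\Big)\Big]-\epsilon .$$
The inner parenthesis is always at least $-1$. By Lemma 5.1, it is at least $-\epsilon$ unless $a$ is bad. Since $\mathbb E_a\mu_a^2\ge\mu^2$, the weight covered by $T$ is at most
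$$2h(q-1)\mu-2h(h-1)\mu^2+(q+2)\epsilon\ \le\ 2q-4+\frac2h+(q+2)\epsilon,$$
because the quadratic is increasing on $[0,1/h]$.

As $\epsilon\to0$, the quotient of the two bounds on $OPT$ tends to $1-\frac{h-2}{h(2q-3)}$. Finally, $h\ge(q-1)/2$ gives
$$\frac{h(2q-3)}{h-2}\le2q-3+\frac{4(2q-3)}{q-5}=2q+5+\frac{28}{q-5}.\qquad∎$$

Under the UGC and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, Theorems 4.4 and 5.2 together show that the supremum of the ratios achievable in randomized polynomial time on $q$-coverable graphs is
$$1-\frac1{2q}+\frac5{4q^2}+O(q^{-3}).$$
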